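# Shallow quantum circuits versus diffusion language models: linear workspace and nearly linear rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Arunachalam, Dutt, Krovi and Sengupta gave a $\mathsf{QNC}^0$ distribution that diffusion language models (DLMs) cannot sample. Their DLMs have shallow denoisers, constantly many rounds, and sublinear chain-of-thought and revision. We study how far these restrictions can be lifted. Consider a DLM with $n$ output tokens, $T$ rounds, $s$ workspace tokens, $R$ revision/remasking events, a deterministic adaptive scheduler, and *no computational restriction*. We prove the following.

1. **Linear workspace.** For each $\varepsilon>0$ there are $c>0$ and a $\mathsf{QNC}^0$ distribution on $n$ bits that requires $s+R\ge cn/T^{1+\varepsilon}$ for all $T\le n^c$. For constant $T$ this is $\Omega(n)$, which is optimal.
2. **Nearly linear rounds.** Over a vocabulary of size $\mathrm{poly}(n)$, a quantum circuit of depth $O(\log\log n)$ samples a distribution that requires $\Omega(n/\log^2 n)$ rounds when $s=R=0$. Every distribution can be sampled in $n$ rounds. For each smaller $T$, a version of the construction requires $s+R=\Omega(n/(T\log^3T))$.

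## 1 Introduction

A diffusion language model writes many tokens in each round, independently given what is already written. It can create dependence between tokens by using more rounds, by writing auxiliary chain-of-thought (workspace) tokens, or by revising earlier tokens. A shallow circuit produces all of its outputs at once. One might therefore expect a DLM with a strong enough denoiser to reproduce the output of a shallow circuit cheaply.

Arunachalam, Dutt, Krovi and Sengupta [ADKS26] showed that weak denoisers cannot do this. Their block-parity distribution is sampleable in $\mathsf{QNC}^0$. It is hard for constant-round DLMs with $\mathsf{GC}^0$ denoisers and $n^{1-\Omega(1)}$ workspace tokens and revisions. They ask whether some candidate survives linear amounts of these resources.

Block parity itself takes only two rounds once the denoiser can compute parity. This leaves a basic question.

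> *How many rounds, workspace tokens and revisions can a shallow circuit force on a DLM whose denoiser is arbitrary?*

### 1.1 Main results

A *$(T,s,R)$-DLM* has $T$ rounds, $s$ workspace tokens, and at most $R$ revision/remasking events on all coordinates together. Its scheduler is deterministic and adaptive. Neither the scheduler nor the denoiser is computationally bounded. Section 2 gives the definition.

**Theorem 1 (binary tokens, constant depth).** For every $\varepsilon\in(0,1)$ there are $c>0$ and distributions $\mu_n$ on $n$ bits, sampled exactly in $\mathsf{QNC}^0$, such that the following holds for all large $n$. If $T\le n^c$ and $s+R\le cn/T^{1+\varepsilon}$, then the output law $P$ of every $(T,s,R)$-DLM satisfies
$$\mathsf{TV}(P,\mu_n)\ge 1-\exp(-cn/T^{1+\varepsilon}).$$

**Theorem 2 (larger vocabulary, any number of rounds).** There is an absolute constant $c>0$ with the following property. For all $n$ and $T\ge2$ there are a vocabulary $\Sigma$ of size $T^{O(1)}$ and a distribution $\mu_{n,T}$ on $\Sigma^n$, sampled exactly by a quantum circuit of depth $O(1+\log\log T)$. If $s+R\le cn/(T\log^3T)$, then the output law $P$ of every $(T,s,R)$-DLM over $\Sigma$ satisfies
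$$\mathsf{TV}(P,\mu_{n,T})\ge 1-2\exp\big(-cn/(T\log^2T)\big).$$

Take $T$ to be a small multiple of $n/\log^2n$ and $s=R=0$. Then Theorem 2 gives distance at least $0.99$ from a distribution sampleable in $\mathsf{QNC}^0[\log\log n]$.

The next proposition collects standard facts showing how little room remains.

**Proposition 3.** Let $\mu$ be any distribution on $\Sigma^n$.

- (a) An $(n,0,0)$-DLM samples $\mu$ exactly.
- (b) A $(2,\,n+\lceil\log(1/\delta)\rceil,\,0)$-DLM samples $\mu$ within distance $\delta$.
- (c) For every $T$, a $(T,0,0)$-DLM samples $\mu$ within distance $1-\frac12|\Sigma|^{-n/T}$.

By (a), the round bound of Theorem 2 is optimal up to a factor $O(\log^2n)$. By (b), the workspace bound of Theorem 1 is optimal up to a constant factor for each constant $T$. By (c), the exponents in the two distance bounds are optimal up to factors $O(T^\varepsilon)$ and $O(\log^3T)$ respectively.

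### 1.2 Prior works and context

(i) *Shallow denoisers.* Jiang, Haghtalab and Chen [JHC26] proved a parity lower bound for $\mathsf{AC}^0$ denoisers, on which [ADKS26] builds. Zhang et al. [ZLJ+26] study input–output pairs of regular languages outside $\mathsf{AC}^0$. They show that exact constant-round sampling of these pairs, with $\mathsf{AC}^0$ denoisers and no revision, needs $n/\mathrm{polylog}(n)$ workspace. For unrestricted denoisers and constant workspace, they obtain an $\Omega(\log n)$ round bound for another target.

(ii) *Unrestricted denoisers.* The closest work is by Wen, Liang, Lu and Lin [WLLL26]. For deterministic adaptive schedules and forward KL error, they show that random permutations need $\Omega(n)$ rounds and that a binary codebook mixture needs $\Omega(n/\log n)$. Their model has no workspace or revision, and their targets are not required to have shallow samplers. Wen, Liang and Lu [WLL26] obtain bounds for the leaves of a tree by counting correlated pairs that share a round. Our proof of Theorem 1 also counts such pairs.

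(iii) *Unknown targets.* The lower bounds of [AGR24, CW26] concern samplers that access the target through an oracle. Our DLMs know the target completely.

### 1.3 Proof sketch

Fixing the workspace and the revisions turns a DLM into a *plain* sampler, which has neither. It therefore suffices to show that every plain sampler has exponentially small overlap with the target.

**Theorem 1.** Each output is a noisy reading of a signed sum of $D$ hidden bits, wired along an expander of large girth. Revealed outputs correlate the hidden bits. Along a path of length $r$, the squared covariance is at least $(\kappa/D)^r$, where $\kappa$ does not depend on $D$. The number of paths grows almost like $D^r$, so the two effects nearly cancel. As a result, large batches near the end of any schedule carry substantial covariance in total, and a product distribution cannot reproduce it. The signs keep all conditional distributions well concentrated, which makes the bound exponential.

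**Theorem 2.** We use block parity, but *hide the blocks*. Each block is a random route through a switching network and is invisible until its last token appears. With probability $\Omega(1/T)$, its last two tokens are scheduled together. Independent tokens cannot be both unpredictable and consistent with the parity.

### 1.4 Outlook and further directions

We do not know whether nearly linear rounds can be forced with binary tokens and constant depth. Theorem 1 stops at $n^c$ rounds, and Theorem 2 needs a growing vocabulary and depth.

**Final remarks.** Both of our circuits apply reversible classical gates to Hadamard coins, as one can also do for block parity. The results separate shallow circuits from DLMs. They do not separate quantum circuits from classical circuits. Also, "linear" in Theorem 1 means a small constant times $n$. Proposition 3(b) rules out constants above $1$ for unrestricted denoisers.

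## 2 Preliminaries and Background

We write $\log$ for the base-2 logarithm, and $\|\cdot\|$ for the Euclidean and operator norms. For distributions $P,Q$, put
$$\mathsf{ov}(P,Q)=\sum_x\min(P(x),Q(x))=1-\mathsf{TV}(P,Q),\qquad \mathsf{BC}(P,Q)=\sum_x\sqrt{P(x)Q(x)}.$$
We use the standard inequalities $\frac12e^{-\mathrm{KL}}\le\mathsf{ov}\le\mathsf{BC}\le\sqrt{1-\mathsf{TV}^2}$, with KL in nats.

### 2.1 Circuits

Quantum circuits consist of one- and two-qubit Clifford+$T$ gates with arbitrary connectivity. They start in $|0\cdots0\rangle$ and measure designated output qubits. Hadamard gates supply fair coins, and a Toffoli gate has an exact constant-depth implementation. Making $k$ copies of a bit takes depth $O(\log k)$.

### 2.2 Diffusion models

A $(T,s,R)$-DLM starts with $n$ output and $s$ workspace coordinates, all masked. Each round has three phases.

1. The scheduler selects a set of coordinates as a deterministic function of the history.
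2. The denoiser draws their tokens independently, from marginals that depend arbitrarily on the history.
3. An arbitrary, possibly randomized, policy may remask coordinates.

An *event* is the remasking of one coordinate or a change to one already written token. Every execution has at most $R$ events and ends with all output coordinates written.

A *plain $T$-round sampler* is a $(T,0,0)$-DLM, and we identify it with its output law. Every string $x$ determines a unique sequence of batches of a plain sampler. A given history occurs exactly when $x$ agrees with the tokens in it. We may therefore run the schedule on a sample from any distribution.

**Lemma 4 (removing workspace and revision).** Let $P$ be the output law of a $(T,s,R)$-DLM with $s,R\le n$. For every $\mu$,
$$\mathsf{ov}(P,\mu)\le K\max_Q\mathsf{ov}(Q,\mu),\qquad K=(|\Sigma|+1)^{s+2R}(4eTn/R)^R,$$
where $Q$ ranges over plain $T$-round samplers. The last factor of $K$ is $1$ when $R=0$.

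*Proof.* The *record* of an execution lists the first token written at each workspace coordinate. It also lists each event by its round, coordinate and type, together with the token it destroys and the next token written there. There are at most $K$ records.

For a record $w$, define a plain sampler $Q_w$. It writes the final values of all output coordinates touched by events, which $w$ specifies, in round 1. For the other output coordinates it simulates the DLM, drawing them from the denoiser when they are scheduled. All remaining updates in the simulation are read from $w$. If the simulation becomes inconsistent with $w$, or would leave outputs unwritten, $Q_w$ fills them in arbitrarily by round $T$.

At most one execution has record $w$ and output $x$. Its probability is a product of factors in $[0,1]$, which include all the nontrivial factors of $Q_w(x)$. Hence $P\le\sum_wQ_w$ pointwise, and $\min(P,\mu)\le\sum_w\min(Q_w,\mu)$. ∎

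*Proof of Proposition 3.* Part (a) is the chain rule. For (b), fill the workspace uniformly and map it deterministically to an output, rounding probabilities to multiples of $|\Sigma|^{-s}$.

Part (c) is the usual information bound for random unmasking; compare [LC25]. Give each coordinate $i$ an independent uniform round $\tau_i\in[T]$, and let $Q$ use the true conditional marginals. Then
$$\mathrm{KL}(\mu\|Q)\le\sum_i\Big[H\big(x_i\mid x_j:\tau_j<\tau_i\big)-H\big(x_i\mid x_j:\tau_j\le\tau_i,\ j\ne i\big)\Big].$$
Averaged over $\tau_i$, the $i$-th term telescopes to at most $(\ln|\Sigma|)/T$. Fix a schedule that does no worse than the average, and use $\mathsf{ov}\ge\frac12e^{-\mathrm{KL}}$. ∎

### 2.3 Expanders and smooth distributions

We use three published results.

**Fact A** [LPS88]. Let $p\equiv1\pmod 4$ be prime and $D=p+1$. For every large prime $q\equiv1\pmod4$ with $\left(\frac pq\right)=-1$, there is a $D$-regular bipartite graph with $n=q(q^2-1)/2$ vertices on each side and girth at least $\log_Dn$. Its biadjacency matrix has second singular value at most $2\sqrt D$.

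**Fact B** [MSS15]. The edges of any $D$-regular bipartite graph can be signed so that the signed biadjacency matrix has norm at most $2\sqrt D$.

Derivatives of a function on $\{\pm1\}^k$ refer to its multilinear extension.

**Fact C** [AJK+24, Theorem 2]. There is an absolute constant $a_0\in(0,1)$ with the following property. Let $\nu\propto e^H$ on $\{\pm1\}^k$, with $\|\nabla^2H\|\le a_0$ at every point of the cube. Then heat-bath dynamics, updating each coordinate at rate one, has spectral gap at least $1/2$. In particular,
$$\mathrm{Var}_\nu F\le2\,\mathbb E_\nu\|\nabla F\|^2\quad\text{for every }F.\tag{1}$$

Call $\nu$ *smooth* if $\|\nabla^2H\|\le a_0/2$ everywhere on the cube. Smoothness survives conditioning on coordinates and adding linear terms to $H$. Applying (1) to linear functions under all linear tilts gives, for smooth $\nu$,
$$\mathrm{Cov}_\nu\preceq2I,\qquad \mathbb E_\nu\,e^{\langle v,\sigma-\mathbb E\sigma\rangle}\le e^{\|v\|^2}.\tag{2}$$

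## 3 Distributional separation with binary tokens

### 3.1 Candidate problem

Fix a sufficiently small absolute constant $\beta>0$. Then fix a degree $D$ as in Fact A, sufficiently large in terms of $\beta$ and $\varepsilon$. An *absolute* constant may depend on $\beta$ but not on $D$.

It suffices to treat the lengths $n$ in Fact A. By the prime number theorem in progressions, every large length is within a factor $2$ of a smaller one of these. Padding with constant bits cannot increase the best overlap of a plain sampler.

Take the graph of Fact A. Call the vertices on one side *outputs* and those on the other side *latents*. Let $\xi_{iu}$ be the signs from Fact B, and set $G_{iu}=\xi_{iu}/\sqrt D$ on edges and $0$ elsewhere. Thus $\|G\|\le2$.

Draw uniform latent bits $z\in\{\pm1\}^n$ and let $f=Gz$. Given $z$, draw the output bits $x_i\in\{\pm1\}$ independently, with
$$\mathbb E[x_i\mid z]=\varphi(f_i).$$
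Here $\varphi$ is a dyadic rounding of $\tanh(\beta\,\cdot)$ on the $D+1$ possible values of $f_i$, chosen so that
$$\big|\ln(1\pm\varphi(f_i))-\ln(1\pm\tanh\beta f_i)\big|\le D^{-3}.\tag{3}$$
Let $\mu=\mu_n$ be the law of $x$.

### 3.2 Quantum upper bound

Each output is a function of $D$ latent coins and a constant number of private coins. Each latent coin is used $D$ times. Hence $\mu$ is sampled exactly in constant depth.

### 3.3 Lower bound: important lemmas

**Lemma 5.** The law of $(x,z)$ is smooth. So is the law of $z$ conditioned on any values of any set of outputs.

*Proof.* By (3), rounding changes each Hessian entry by $O(D^{-3})$. Each row has at most $D^2$ nonzero entries, so the norm changes by $O(1/D)$. We may therefore work with the Hamiltonian
$$\beta\,x^{\top}Gz+\sum_i\psi(f_i),\qquad\psi(a)=-\ln\cosh\beta a.$$
For the second claim, restrict both terms to the conditioned outputs. The first term has Hessian norm at most $2\beta$.

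Two latents $u\ne v$ have at most one common neighbor $i$. Put $y_u=\xi_{iu}z_u$ and $y_v=\xi_{iv}z_v$. Then
$$\partial_u\partial_v\psi(f_i)=G_{iu}G_{iv}\;g\big(f_i-(y_u+y_v)/\sqrt D\big),$$
where $g(a)=\frac D4[\psi(a+2/\sqrt D)-2\psi(a)+\psi(a-2/\sqrt D)]$ is a local average of $\psi''$.

Hold $f_i$ fixed and expand the last factor multilinearly in $y_u,y_v$:
$$c_{0,i}+c_{1,i}(y_u+y_v)/\sqrt D+c_{2,i}\,y_uy_v/D.$$
The coefficients satisfy $|c_{j,i}|\le\sup|\psi^{(j+2)}|\le2\beta^2$. Let $C_j=\mathrm{diag}(c_{j,i})$, and let $G'_{iu}=z_u/D$ on edges, so that $\|G'\|\le1$. The Hessian of $\sum_i\psi(f_i)$ is the off-diagonal part of
$$G^\top C_0G+G^\top C_1G'+G'^\top C_1G+G'^\top C_2G'.$$
Its norm is at most $36\beta^2$. The total is below $a_0/2$ for small $\beta$ and large $D$. ∎

The next lemma turns covariance within a batch into a loss for every denoiser.

**Lemma 6.** Let $\nu$ be smooth, let $S$ be a set of coordinates, and let $M$ be the off-diagonal part of the covariance matrix of $\nu_S$. There is an absolute $c_0>0$ such that every product distribution $q$ on $S$ satisfies
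$$\mathsf{BC}(\nu_S,q)\le\exp(-c_0\|M\|_F^2).$$

*Proof.* By continuity, assume that $q$ has full support. Let $y=\sigma_S-\mathbb E_q\sigma_S$, let $\delta=\mathbb E_\nu y$, and set
$$F=y^\top My+3\langle\delta,y\rangle,\qquad W=\|M\|_F^2+\|\delta\|^2.$$
By (2), $\|M\|\le2$. Therefore
$$\mathbb E_qF=0,\qquad \mathbb E_\nu F=\|M\|_F^2+\delta^\top M\delta+3\|\delta\|^2\ge W.$$

Tilt either $\nu$ or $q$ by $e^{\lambda F}$, where $|\lambda|\le a_0/8$. Since $\|\nabla^2F\|\le4$, inequality (1) holds for the tilted law. As $\nabla F=2My+3\delta$, it gives
$$\mathrm{Var}_\lambda F\le64\big(W+\|\mathbb E_\lambda y\|^2\big),\qquad
\Big\|\tfrac{d}{d\lambda}\mathbb E_\lambda y\Big\|=\|\mathrm{Cov}_\lambda(y,F)\|\le\sqrt{2\,\mathrm{Var}_\lambda F}.$$
We have $\|\mathbb E_0y\|^2\le W$. Grönwall's inequality now yields $\mathrm{Var}_\lambda F\le CW$ throughout this range, with $C$ absolute.

The second derivative of $\ln\mathbb Ee^{\lambda F}$ is $\mathrm{Var}_\lambda F$. So Cauchy–Schwarz gives, for $0\le\lambda\le a_0/8$,
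$$\mathsf{BC}(\nu_S,q)^2\le\mathbb E_\nu e^{-\lambda F}\cdot\mathbb E_qe^{\lambda F}\le\exp(-\lambda W+C\lambda^2W).$$
Take $\lambda$ to be a small constant. ∎

Let $Y=(z,f)$, a vector indexed by all $2n$ vertices. Given some revealed outputs, call a vertex $v$ *balanced* if the conditional mean of $Y_v$ lies in $[-\frac12,\frac12]$.

**Lemma 7 (covariance along a path).** There are an absolute $\kappa\in(0,1)$ and a constant $c_D>0$ such that the following holds for large $n$. Condition on any values of any set of outputs. Let $i_0,u_1,i_1,\dots,u_j,i_j$ be a path of balanced vertices with $1\le j\le c_D\log n$. Suppose that the outputs $i_1,\dots,i_{j-1}$ are revealed and that $i_0,i_j$ are not. Then
$$|\mathrm{Cov}(x_{i_0},x_{i_j})|\ge(\kappa/D)^j.$$

*Proof.* We first replace the surrounding graph by independent bits, and then compute along the path.

**Removing the cycles.** Let $\nu^\circ$ be the law of $z$ given the revealed outputs other than $i_1,\dots,i_{j-1}$. It is smooth by Lemma 5. It is also a Markov random field of degree at most $D^2$, in which two latents are adjacent if they share one of those outputs.

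Let $N$ be the set of neighbors of $i_0,\dots,i_j$, and let $g_0$ be the girth. Any two members of $N$ are joined through these outputs by a path of length at most $2j+2$. For small $c_D$, their distance in the random field is therefore at least $g_0/3$.

Run heat-bath dynamics from $\nu^\circ$ for time $\theta=r/(e^2D^2)$, where $r=\lfloor g_0/7\rfloor$. Consider chains of $r$ updates that start at a latent $u$, visit successively adjacent sites, and go backwards in time. Such a chain exists with probability at most $(D^2\theta)^r/r!\le e^{-r}$. If there is none, the final spin at $u$ is determined by the initial state and the updates within distance $r$ of $u$.

These balls are disjoint for $u\in N$. Given the initial state, the final spins on $N$ are thus within distance $O(|N|e^{-r})$ of independent. By the spectral gap, each of their conditional means has variance at most $e^{-\theta}$. Hence $\nu^\circ_N$ is within distance
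$$O\big(|N|(e^{-r}+e^{-\theta/2})\big)\le n^{-c_1}$$
of the product of its marginals, where $c_1>0$ depends only on $D$.

Reweight this product by the likelihoods of $x_{i_1},\dots,x_{i_{j-1}}$, and then draw $x_{i_0}$ and $x_{i_j}$. Call the result $\hat\nu$. Reweighting increases distances by a factor at most $e^{O_D(j)}$. For small $c_D$, the law $\hat\nu$ is therefore within $n^{-c_1/2}$ of the true conditional law. In particular, all means of $Y$ along the path have absolute value at most $2/3$ under $\hat\nu$.

Under $\hat\nu$, the sequence $x_{i_0},z_{u_1},\dots,z_{u_j},x_{i_j}$ is a Markov chain of signs. The covariance of its endpoints is the product of the consecutive covariances divided by the interior variances. Those variances are at most $1$, so it suffices to bound each consecutive covariance.

**An interior step.** Let $i$ be an interior output, with path neighbors $u,v$. The law of its $D$ neighbors under $\hat\nu$ is some product law $\pi$ reweighted by $1+x_i\varphi(f_i)$. Replacing $\varphi$ by $\tanh(\beta\,\cdot)$ moves this law by $O(D^{-3})$, which is negligible below.

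Under $\pi$, the variable $f_i-\mathbb Ef_i$ is subgaussian with parameter $1$. The logarithm of the weight is $2\beta$-Lipschitz in $f_i$. So the normalized weight is within $O(\beta)$ of $1$ in $L^2(\pi)$. Consequently $z_u,z_v,f_i$ have $\pi$-means of absolute value at most $3/4$. Moreover, after reweighting, all four probabilities $p_{\pm\pm}$ of $(\xi_{iu}z_u,\xi_{iv}z_v)$ are at least $1/100$.

Let $f'$ be $f_i$ with the terms of $u$ and $v$ removed, and put
$$\Lambda(a)=1+x_i\,\mathbb E_\pi\tanh\big(\beta(f'+a)\big).$$
Since $\mathbb E_\pi f'^2=O(1)$, for $|a|\le1$ we have $\Lambda=1+O(\beta)$, $|\Lambda'|=\beta+O(\beta^3)$ and $\Lambda''=O(\beta^3)$. Hence $(\ln\Lambda)''\le-\beta^2/2$ there, and
$$\frac{p_{++}p_{--}}{p_{+-}p_{-+}}=\frac{\Lambda(2/\sqrt D)\,\Lambda(-2/\sqrt D)}{\Lambda(0)^2}\le e^{-2\beta^2/D}.$$
It follows that $|\mathrm{Cov}(z_u,z_v)|=4|p_{++}p_{--}-p_{+-}p_{-+}|=\Omega(\beta^2/D)$.

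**An end step.** Let $i$ be an endpoint, with path neighbor $u$. The neighbors of $i$ are independent under $\hat\nu$. Let $f'$ be $f_i$ with the term of $u$ removed. Again $\mathbb Ef'^2=O(1)$, so
$$|\mathrm{Cov}(x_i,z_u)|=\tfrac12\mathrm{Var}(z_u)\,\big|\mathbb E[\varphi(f'+D^{-1/2})-\varphi(f'-D^{-1/2})]\big|=\Omega(\beta/\sqrt D).$$

There are $j-1$ interior steps and two end steps. Their product is at least $2(\kappa/D)^j$ for an absolute $\kappa$. For small $c_D$, the error $O(n^{-c_1/2})$ is at most half of this. ∎

### 3.4 Proof of the classical lower bound

Fix a plain $T$-round sampler $Q$. Split one round in two, so that at some round boundary exactly $\lfloor n/40\rfloor$ outputs remain masked. Let $U$ be this set, which may depend on $x$. The sampler now has $T+1$ rounds and the same law. We run its schedule on $x\sim\mu$.

#### Step 1: Most vertices stay balanced

Let $m_t$ be the conditional mean of $Y$ after round $t$. Call a vertex $v$ *bad* if $|m_t(v)|>1/2$ for some $t$. We claim that
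$$\Pr_\mu[\text{at least }n/200\text{ vertices are bad}]\le e^{-\Omega(n/T)}.\tag{4}$$

First we bound the final means. We have $\|f\|_1\le2n$ and $|\ln(1\pm\tanh a)|\le2|a|$. So the law of $z$ given all of $x$ has density at most $e^{9\beta n}$ relative to the uniform law. Subadditivity of entropy and Pinsker's inequality give $\|\mathbb E[z\mid x]\|^2\le18\beta n$. Thus $\|m_{T+1}\|^2\le90\beta n$.

Define $w_t(v)=0$ until the first time that $|m_t(v)|>1/2$. From that time on, let $w_t(v)$ be the sign of that first large mean. If $b\ge n/200$ vertices are bad, then for small $\beta$,
$$Z:=\sum_{t=0}^{T}\langle w_t,m_t-m_{t+1}\rangle\ \ge\ \frac b2-\sqrt{90\beta nb}\ \ge\ \frac n{800}.$$

The function $\langle w_t,Y\rangle$ is linear in $z$, with coefficient vector of squared norm at most $10n$. Condition on the history after round $t$. By Jensen's inequality, Lemma 5 and (2), the $t$-th term of $Z$ has moment generating function at most $e^{10\lambda^2n}$. Hence $\mathbb Ee^{\lambda Z}\le e^{10\lambda^2n(T+1)}$, and Markov's inequality proves (4).

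In Steps 2 and 3, fix an $x$ with fewer than $n/200$ bad vertices.

#### Step 2: Finding a well-connected core

Call a vertex *heavy* for a set $X$ if at least $D/3$ of its neighbors lie in $X$. If $|X|\le n/10$, the singular value bound in Fact A shows that the number of heavy vertices is at most
$$\frac{4D|X|}{(D/3-D/10)^2}\le\frac{8n}D\le\frac n{200}.$$

Start with $X$ equal to $U$ together with the bad vertices, and add heavy vertices one at a time. Every added vertex stays heavy. So the process stops after at most $n/200$ additions, before $|X|$ reaches $n/10$.

Call the complement of the final $X$ the *core*. Core vertices are always balanced, and core outputs are revealed before any member of $U$. Let $U'$ consist of the members of $U$ that are neither bad nor heavy. Then $|U'|\ge n/100$. Every vertex in the core or in $U'$ has more than $2D/3$ neighbors in the core.

#### Step 3: Large batches contain many correlated pairs

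Let $\rho$ be the least integer with $(D/2)^\rho\ge400T$. If the constant $c$ in Theorem 1 is small, then $\rho\le c_D\log n$ and $4\rho$ is below the girth.

Consider a round that reveals $k\ge n/(200T)$ members of $U'$. Choose one of them uniformly, and take a non-backtracking random walk of $\rho$ steps through the core. Every step has at least $D/2$ choices. Two independent such walks end on the same side of the graph, so they end at the same vertex with probability at least $1/n$.

If they also start at the same vertex, the girth forces them to coincide. This has probability at most $(2/D)^\rho/k\le1/(2n)$.

Otherwise they start at distinct outputs $i,i'$. Tracing back from the common endpoint shows that they merge after some number $j\le\rho$ of steps. Their first $j$ steps form the unique path of length $2j=\mathrm{dist}(i,i')$ between $i$ and $i'$. Given the starting points, this has probability at most $(2/D)^{2j}$. Therefore
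$$\sum_{(i,i')}(2/D)^{\mathrm{dist}(i,i')}\ge\frac{k^2}{2n}\ge\frac{k}{400T}.$$
The sum is over ordered pairs of distinct outputs among these $k$ that are joined through the core by a path of length at most $2\rho$.

Lemma 7 applies to each such pair. Let $M_t$ be the off-diagonal conditional covariance matrix of the batch in round $t$. For the round under consideration,
$$\|M_t\|_F^2\ge(\kappa/2)^{2\rho}\,\frac k{400T}.$$

At most $T$ rounds meet $U'$. Those with $k<n/(200T)$ account for at most $n/200$ of its members, so the others account for at least $n/200$. Choose $D$ so that $D/2\ge(2/\kappa)^{4/\varepsilon}$. Then $(2/\kappa)^{2\rho}\le(200DT)^{\varepsilon/2}$, and
$$\sum_t\|M_t\|_F^2=\Omega_\varepsilon\big(n/T^{1+\varepsilon/2}\big).\tag{5}$$

#### Putting everything together

Apply Lemma 6 to the conditional law of $(x,z)$ in each round, and sum out the rounds from last to first. This gives
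$$\sum_x\sqrt{\mu(x)Q(x)}\;\exp\Big(c_0\sum_t\|M_t(x)\|_F^2\Big)\le1.$$
Bound $\min(\mu,Q)$ by $\mu$ on the event in (4), and by $\sqrt{\mu Q}$ elsewhere. With (5), we obtain
$$\mathsf{ov}(Q,\mu)\le2\exp\big(-\Omega_\varepsilon(n/T^{1+\varepsilon/2})\big).$$

If $s+R\le cn/T^{1+\varepsilon}$, the factor in Lemma 4 satisfies
$$\ln K=O\Big(\frac{cn}{T^{1+\varepsilon}}\ln\frac{2T}c\Big)=O_\varepsilon\Big(c\ln\frac1c\Big)\cdot\frac n{T^{1+\varepsilon/2}}.$$
Taking $c$ small proves Theorem 1. ∎

## 4 Distributional separation with nearly linear rounds

### 4.1 Candidate problem

Let $m\ge1$ be the least integer with $N:=2^m\ge10^6mT$. Set $\ell=16m$, and let $\alpha$ be a power of two in $[\frac1{2880m},\frac1{1440m}]$. We first define a distribution $\mu_0$ on $B=mN/2=O(T\log^2T)$ tokens.

**The network.** A *pass* consists of $m$ stages acting on $N$ wires indexed by $\{0,1\}^m$. Stage $d$ has a switch on each pair $\{a,a\oplus e_d\}$, and a hidden fair coin decides whether the switch exchanges the pair. A *half-network* consists of three consecutive passes. Take two independent half-networks that start from the same $N$ sources.

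**The tokens.** Attach a *component* in $\mathbb F_2^\ell$ to each incoming wire of each switch. There is one token for each $d\in[m]$ and each pair $\{a,a\oplus e_d\}$, and we call $d$ its *level*. The token holds the twelve components of the six switches at that location. Thus $|\Sigma|=2^{12\ell}=T^{O(1)}$.

**The hidden blocks.** A *line* consists of a source and one possible route from it through each half-network. There are $N\cdot2^{6m}=N^7$ lines. A line is *satisfied* if its $6m$ components sum to zero.

Activate each source independently with probability $\alpha$. The switch settings give each active source a line. Let $\Pi$ be the set of these *active lines*. They use disjoint sets of components, because every stage permutes the wires. Draw all components uniformly, subject to every line in $\Pi$ being satisfied.

Let $\mu_0$ be the law of the tokens. Let $\mu_{n,T}$ consist of $\lfloor n/B\rfloor$ independent copies of $\mu_0$, padded with constant tokens.

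### 4.2 Quantum upper bound

We use the telescoping trick for sampling parity [Bab87]. Give each wire segment of each half-network an independent uniform label in $\mathbb F_2^\ell$, with two exceptions. The final segments have label zero, and the two initial segments of an active source share one label.

Define each component as the sum of the labels on its incoming segment and on the outgoing segment to which the switch sends it. Along a route, this maps labels bijectively to components, and the components sum to the initial label. So the resulting law is $\mu_0$.

Each label bit is used $O(1)$ times. Each switch bit and activation bit is used $O(\ell)$ times. An activation bit is an AND of $O(\log m)$ coins. The depth is therefore $O(\log m)=O(1+\log\log T)$.

### 4.3 Lower bound: important lemmas

Let $\tau$ assign a round in $[T]$ to each token. Say that a line is *tied* if the maximum of $\tau$ on it is attained at two distinct tokens. The next lemma shows that no schedule avoids ties.

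**Lemma 8.** Let $\tau$ be any assignment of rounds, and let $\Pi$ be a set of at most $N/(144m)$ lines. At least $N^7/(32T)$ lines are tied and share no token with any line of $\Pi$.

*Proof.* Choose a line uniformly. Call one of its two routes *good* if it avoids the tokens of $\Pi$ and its own maximum of $\tau$ is attained in its second or third pass.

A full pass sends any wire to a uniform wire. Hence the first and third passes of a route are independent and identically distributed. So the condition on the maximum holds with probability at least $1/2$.

The lines of $\Pi$ occupy at most $6|\Pi|$ of the $N/2$ tokens in each level. A route meets them with probability at most $3m\cdot12|\Pi|/N\le1/4$. Thus a route is good with probability at least $1/4$.

Let $p_t(a)$ be the probability that a route from source $a$ is good and has maximum $t$. Given the source, the two routes are independent and identically distributed as sequences of tokens. So both are good and have equal maxima with probability
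$$\mathbb E_a\sum_tp_t(a)^2\ge\frac1T\Big(\mathbb E_a\sum_tp_t(a)\Big)^2\ge\frac1{16T}.$$

In that case the line is tied, unless the last two passes of one route share a token with the last two passes of the other. This has probability at most $4m\cdot2/N\le1/(32T)$. ∎

Let $b_T(\mu)$ be the maximum of $\mathsf{BC}(Q,\mu)$ over plain $T$-round samplers $Q$.

**Lemma 9.** $b_T(\mu\otimes\nu)=b_T(\mu)\,b_T(\nu)$.

*Proof.* Set $b_0=1$ if no coordinates remain, and $b_0=0$ otherwise. Optimizing over the first round gives
$$b_T(\mu)=\max_{S,q}\sum_y\sqrt{\mu_S(y)q(y)}\;b_{T-1}(\mu\mid x_S=y),$$
where $q$ ranges over product distributions on $S$. For $\mu\otimes\nu$, the set $S$, the law $q$ and the marginal all split between the two factors. By induction, so does $b_{T-1}$. ∎

### 4.4 Proof of the classical lower bound

Fix a plain $T$-round sampler $Q$ on $B$ tokens, and run its schedule on $x\sim\mu_0$. A history $h$ at the start of a round determines the next batch. Let $\mathcal C(h)$ be the set of lines that this batch completes and that have at least two tokens in it. A line is tied exactly when it lies in $\mathcal C(h)$ for some history $h$ of the run, and that history is then unique.

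#### Step 1: Some active line is usually tied

The schedule depends on $x$, and hence on $\Pi$. We handle this dependence by inserting one more line.

Call a triple $(\Pi_0,h,\gamma)$ *valid* if:

- no line of $\Pi_0$ lies in $\mathcal C(h')$ for any prefix $h'$ of $h$, including $h$ itself; and
- $\gamma\in\mathcal C(h)$, and $\gamma$ shares no token with any line of $\Pi_0$.

In a valid triple, $\gamma$ uses a new source and $6m$ new switches. It also has a component that is unrevealed at $h$, so its constraint does not affect the probability of $h$. Therefore
$$\Pr[\Pi=\Pi_0\cup\{\gamma\},\ h\text{ occurs}]=\frac{\alpha}{1-\alpha}\,N^{-6}\,\Pr[\Pi=\Pi_0,\ h\text{ occurs}].\tag{6}$$

The events on the left are disjoint for distinct valid triples. Indeed, $h$ is the first history at which an active line lies in $\mathcal C(h)$, and $\gamma$ is the only such line.

Let $F$ be the event that $|\Pi|\le N/(144m)$ and no active line is tied. On $F$, Lemma 8 supplies at least $N^7/(32T)$ valid triples $(\Pi,h,\gamma)$ whose history occurs. Summing (6) over all valid triples gives
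$$1\ge\frac{\alpha N}{32T}\Pr[F]\ge10\Pr[F].$$
By Markov's inequality, $\Pr[|\Pi|>N/(144m)]\le1/10$. Hence
$$\Pr[\text{some active line is tied}]\ge4/5.\tag{7}$$

#### Step 2: A product denoiser cannot reproduce a tie

For $\gamma\in\mathcal C(h)$, fix one token of $\gamma$ in the next batch. Let $y_{h,\gamma}\in\mathbb F_2^\ell$ be the sum of the components of $\gamma$ in that token. Call a value of $y_{h,\gamma}$ *light* if the denoiser at $h$ gives it probability at most $N^{-8}$. At most $N^8$ values are not light.

Let $E$ be the set of strings whose run contains a history $h$ and a satisfied line $\gamma\in\mathcal C(h)$ with $y_{h,\gamma}$ light.

Under $Q$, condition on $h$ and on the other tokens of the batch. Exactly one value of $y_{h,\gamma}$ then satisfies $\gamma$. By independence, $\gamma$ is satisfied with a light value with probability at most $N^{-8}$. Each line lies in $\mathcal C(h)$ at most once per run, so a union bound gives $Q(E)\le1/N$.

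Under $\mu_0$, condition on $\Pi$ and $h$, and let $\gamma\in\Pi\cap\mathcal C(h)$. The line has a component in a second unrevealed token, so $y_{h,\gamma}$ is uniform. It fails to be light with probability at most $N^82^{-\ell}=N^{-8}$. Active lines are always satisfied, so (7) and a union bound give $\mu_0(E)\ge4/5-1/N$.

Thus $\mathsf{TV}(Q,\mu_0)\ge3/4$ for every $Q$, which implies $b_T(\mu_0)\le2/3$.

#### Putting everything together

By Lemma 9, every plain $T$-round sampler on $n$ tokens has overlap at most
$$(2/3)^{\lfloor n/B\rfloor}\le2\exp\big(-\Omega(n/(T\log^2T))\big)$$
with $\mu_{n,T}$. Suppose that $s+R\le cn/(T\log^3T)$. Since $\log|\Sigma|=O(\log T)$, the factor in Lemma 4 satisfies
$$\ln K=O\Big(c\ln\frac1c\Big)\cdot\frac n{T\log^2T}.$$
Taking $c$ small proves Theorem 2. ∎
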